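# Quantum hardness of learning constant-depth circuits from the junta problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Arunachalam, Grilo and Sundaram proved that quantum computers cannot efficiently learn $\mathsf{AC}^0$, at some unspecified constant depth, if Ring-LWE is strongly sub-exponentially hard. They asked how small the depth can be and whether other assumptions suffice. We derive superpolynomial hardness at explicit depths from a *worst-case* assumption in learning theory. The assumption is that $k$-juntas cannot be learned from *classical* uniform examples in quantum time $O_k(n^C)$ with $C$ independent of $k$. All our reductions are unconditional.

1. **Hardness of learning $\mathsf{AC}^0_4$ under the uniform distribution.** Suppose depth-4 circuits can be weakly learned in quantum polynomial time with quantum membership queries. Then, for some $\delta>0$, all $(\delta\log\log n)$-juntas can be learned in quantum polynomial time from classical random examples.

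2. **Hardness of learning $\mathsf{AC}^0_3$ in two stronger models.** The same conclusion follows from a polynomial-time learner for depth-3 circuits under a sparse product distribution. A polynomial-time *agnostic* learner for depth 3 under the uniform distribution would learn sparse noisy parities, with an exponent independent of the sparsity.

So if quantum examples are really needed to learn juntas efficiently, then even quantum queries do not suffice to learn depth-4 circuits. We do not settle realizable learning of depth 3 under the uniform distribution.

## 1 Introduction

The best-known successes of quantum learning theory concern very shallow circuits. Bshouty and Jackson [BJ99] learn DNF formulas in polynomial time from uniform quantum examples. Atıcı and Servedio [AS07] learn $k$-juntas in time $\mathrm{poly}(n,2^k)$. Nothing comparable is known from classical examples.

Arunachalam, Grilo and Sundaram [AGS21] showed that these successes are unlikely to extend to all constant depths. Following Kharitonov [Kha93], they scale down a pseudo-random function until it fits in $\mathsf{AC}^0$. The security parameter then becomes polylogarithmic. As a result the assumption must be sub-exponential, and the depth depends on how strong it is. Two of their open questions ask for the smallest hard depth and for hardness from other assumptions.

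The positive and negative results have so far rested on unrelated beliefs. We value the quantum algorithms because we believe that juntas are hard to learn from classical examples. We expect them to stop at small depth because we believe that lattice problems are hard. This suggests the following question.

> Does the belief that quantum examples help with juntas already imply that quantum learners fail on constant-depth circuits?

We show that it does, at depth four.

### 1.1 Learning models

A learner for an unknown Boolean function $f$ may receive one of three resources:

- *classical examples* $(y,f(y))$, with $y$ uniformly random;
- *quantum examples* $2^{-n/2}\sum_y|y,f(y)\rangle$;
- *quantum membership queries*, which evaluate $f$ on any superposition.

Each resource can simulate the ones before it. Our reductions start from a learner with the strongest resource and produce a learner that needs only the weakest. Hypotheses may be arbitrary quantum circuits. Section 2 has the formal definitions.

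### 1.2 The junta problem

A $k$-junta is a function of $n$ bits that depends on at most $k$ of them. Exhaustive search learns it from classical examples in time roughly $n^k$. Mossel, O'Donnell and Servedio [MOS04] and G. Valiant [Val15] improved the constant in the exponent, but every algorithm we know of takes time $n^{\Omega(k)}$, even on a quantum computer. No polynomial-time algorithm is known for any unbounded $k=k(n)$.

We assume only that the exponent cannot be bounded independently of $k$. The assumption names no predicate and no distribution over targets, and it prescribes no growth rate for the exponent.

### 1.3 Our results

In each row of the following table, the learner may make quantum membership queries.

| No polynomial-time learner in this model | For the class | Assuming |
|---|---|---|
| Uniform distribution, weak learning | $\mathsf{AC}^0_4$ | juntas are hard (Assumption 1) |
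| Product distribution with bias $N^{-1/3}$ | $\mathsf{AC}^0_3$ | juntas are hard (Assumption 1) |
| Uniform distribution, agnostic learning | $\mathsf{AC}^0_3$ | sparse noisy parities are hard (Assumption 2) |

#### 1.3.1 Hardness of learning $\mathsf{AC}^0_4$

**Result 1.** *Suppose depth-4 circuits of size $N$ can be learned under the uniform distribution, with quantum membership queries, in time $N^a$ and with correlation $N^{-a}$. Then for $k\le(\log\log n)/(40a)$, every $k$-junta can be learned exactly from classical uniform examples in quantum time $n^{O(a^2)}$.*

If the given learner is classical, so is the resulting one. For constant $k$, the top gate of the hard circuits has constant fan-in. The theorem therefore applies even to unions of constantly many depth-3 circuits, provided the learner's exponent does not depend on that constant.

Juntas are easy to learn with queries, so we cannot hand the unknown junta to the learner. The proof instead has three steps.

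**Expanding a table.** Take a matrix with $m$ columns and uniformly random rows. Pick $M\gg m$ random placements of a junta and evaluate each on every row. If the junta is hard to detect from random examples, the resulting matrix with $M$ columns looks random. We apply this operation along each of the $c$ axes of a random $m\times\dots\times m$ array. The result is a table of $M^c$ entries with a much shorter description. A learner would compress it and so distinguish it from a random table. The reduction holds the entire table, so it can answer quantum queries.

**Keeping the depth fixed.** To defeat a learner of exponent $a$ we need $c>a$, and composing $c$ layers would normally make the depth grow with $a$. However, each entry of the final table depends on only constantly many entries of the initial array. The address of each such entry splits into $c$ parts, one for each block of the input. This lets us guess those entries and check the guesses in total depth four, whatever the value of $c$.

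**Reaching the worst case.** Permuting the variables randomizes the placement of a junta. A more serious obstacle is that the hard juntas may all be biased. Their table can then be recognized by counting ones, which says nothing about the target. We balance the junta by multiplying several copies of it by a parity. A test for the balanced predicate either reveals a relevant variable directly or detects sparse noisy parities. In the second case we extract a noisy parity from the target itself, and again find a relevant variable.

Assumption 1 gives only a superpolynomial lower bound, while [AGS21] obtain a quasi-polynomial one. Under an $n^{\Omega(k)}$ hardness assumption for juntas, we rule out time $N^{o(\log\log N/\log\log\log N)}$ (Corollary 5.2). We know of no implication in either direction between our assumptions and Ring-LWE.

#### 1.3.2 Hardness of learning $\mathsf{AC}^0_3$

The bottom layer of our circuits only decodes the input blocks. It can be removed when the inputs are sparse.

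**Result 2.** *Suppose depth-3 circuits of size $N$ can be learned to error $\varepsilon$ in quantum time $O_\varepsilon(\mathrm{poly}(N))$, with quantum membership queries, when each input bit is true independently with probability $N^{-1/3}$. Then for some $\delta>0$, $(\delta\log\log n)$-juntas can be learned from classical uniform examples in quantum polynomial time.*

The top gate can be removed when the learner is agnostic.

**Result 3.** *Suppose depth-3 circuits of size $N$ can be agnostically learned under the uniform distribution, with quantum membership queries, in time $O_\varepsilon(\mathrm{poly}(N))$. Then there is a constant $C$ such that, for all constants $k$ and $\rho>0$, $k$-sparse parities with noise rate at most $(1-\rho)/2$ can be learned from classical examples in quantum time $O_{k,\rho}(n^C)$.*

Gheorghiu [Ghe26] recently gave an agnostic membership-query learner for DNF with a running time of this form. Under Assumption 2, depth two is therefore the largest depth that admits such a learner.

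#### Related work

Blum, Furst, Kearns and Lipton [BFKL93] built cryptographic primitives from learning problems that are hard on average, and proposed a particular junta as a candidate. Naor and Reingold [NR99] turned such problems into synthesizers and then into pseudo-random functions. The matrix view above and its column-by-column hybrid argument come from their work. Their construction composes a growing number of layers and does not give a fixed depth.

We use three other known ideas. Isolating one Fourier coefficient by a random linear map is due to Feldman, Gopalan, Khot and Ponnuswami [FGKP09]. The reduction from learning a junta to finding one relevant variable appears in [MOS04]. Unary encodings of indices are used by Daniely and Vardi [DV21]. Our contributions are the depth-four implementation and the reduction from arbitrary worst-case juntas.

Depth 3 is hard to learn from classical uniform examples under assumptions about local one-way functions and generators [AR16, DV21]. Those proofs do not cover queries or quantum examples. Hardness with queries at depth 3 follows from L. Valiant's depth reduction [Val77] if one assumes exponentially secure pseudo-random functions of linear size and logarithmic depth. On the algorithmic side, depth 3 can be learned from quantum examples in quasi-polynomial time [ADGO25]. We are not aware of an earlier hardness result for $\mathsf{AC}^0$ with queries, even classical ones, based on the worst-case junta problem.

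### 1.4 Open questions

**Uniform learning of $\mathsf{AC}^0_3$.** Results 2 and 3 remove different layers of the same circuit, each at the cost of changing the model. Does Assumption 1 imply hardness of realizable learning at depth 3 under the uniform distribution?

**Larger juntas.** Would a polynomial-time quantum learner for $\mathsf{AC}^0$ let us learn $(\log n)$-juntas, or polynomial-size DNF, from classical examples?

### Organization

Section 2 fixes notation and the learning models. Section 3 states the assumptions and constructs the hard functions. Section 4 connects quantum learning to the junta problem. Section 5 proves Results 1–3.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, and logarithms are to base 2. Bits take values in $\{\pm1\}$, with $+1$ meaning true. For a tuple $J$ of indices, $y_J$ is the corresponding tuple of coordinates of $y$.

A *$\rho$-coin* is a random sign with mean $\rho$. Coins with rational mean and random permutations can be sampled efficiently with exponentially small error, which we ignore.

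For functions on a common finite domain, the *correlation* is $\langle f,g\rangle=\mathbb E_x[f(x)g(x)]$ with $x$ uniform. If $g$ is randomized, the expectation includes its randomness. We set $\chi_S(y)=\prod_{i\in S}y_i$ and $\widehat P(S)=\langle P,\chi_S\rangle$.

**Fact 2.1.** *If $P:\{\pm1\}^\kappa\to\{\pm1\}$ is not constant, then $|\widehat P(\emptyset)|\le1-2^{1-\kappa}$, and $|\widehat P(S)|\ge2^{1-\kappa}$ for some $S\neq\emptyset$.*

This holds because every Fourier coefficient of $P$ is an integer multiple of $2^{1-\kappa}$.

### 2.2 Circuits

Circuits have unbounded fan-in AND and OR gates, and their inputs are literals. Size is the number of gates, and a DNF has depth 2. We write $\mathsf{AC}^0_d[N]$ for the functions of $N$ variables that have circuits of depth at most $d$ and size at most $N$. This class is closed under negation.

### 2.3 Learning models

A circuit learner is a quantum algorithm that is given $N$ and quantum membership queries to a target $f$. Under a known product distribution, one query produces one quantum example. The learner outputs a classical description of a quantum circuit $h$. The length of this description is at most the running time. Each guarantee below must hold with probability at least $2/3$.

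- A *weak learner of exponent $a$*, for an integer $a\ge1$, runs in time $N^a$. For every $f$ in the class, it achieves $\langle f,h\rangle\ge N^{-a}$.
- A *learner under a distribution $\mathcal D$* is given $\varepsilon$. For every $f$ in the class, it achieves $\Pr_{x\sim\mathcal D}[h(x)\ne f(x)]\le\varepsilon$.
- An *agnostic learner* is given $\varepsilon$. For every Boolean function $f$, its error under the uniform distribution exceeds that of the best function in the class by at most $\varepsilon$.

In a running time $O_\varepsilon(\mathrm{poly}(N))$, the leading constant may depend arbitrarily on $\varepsilon$, but the polynomial may not.

## 3 Hardness assumptions and the construction

### 3.1 Juntas and sparse noisy parities

A $k$-junta is a function $f(y)=P(y_I)$, where $I$ is a tuple of at most $k$ distinct indices. To *learn* it is to output its relevant variables and its truth table with probability at least $2/3$.

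**Assumption 1.** *There is no constant $C$ such that, for every $k$, all $k$-juntas on $n$ bits can be learned from classical uniform examples in quantum time $O_k(n^C)$.*

In the *$(k,\rho)$-noisy parity problem*, the algorithm receives independent examples $(y,\chi_S(y)\xi)$ and must find $S$. Here $y\in\{\pm1\}^n$ is uniform, $|S|\le k$, and $\xi$ is an independent $\rho^*$-coin for some unknown $\rho^*\ge\rho$.

**Assumption 2.** *There is no constant $C$ such that, for all $k$ and $\rho>0$, the $(k,\rho)$-noisy parity problem can be solved in quantum time $O_{k,\rho}(n^C)$.*

Assumption 1 implies Assumption 2 [FGKP09].

### 3.2 Expanding a table with a junta

Fix an integer $a\ge1$, and let $n$ be larger than a suitable absolute constant. Throughout the paper,

$$c=10a,\qquad M=\text{the least power of two with }M\ge n^{2c},\qquad N=M^3.$$

In particular, $\mathrm{poly}(M^c)=n^{O(a^2)}$.

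**Definition 3.1.** A *template* $T=(m,D,Q,\Lambda,\rho)$ consists of:

- integers $m\le n\log n$ and $D$ with $D^c\le\log n$;
- a predicate $Q:\{\pm1\}^D\to\{\pm1\}$, given by its truth table;
- an efficiently samplable distribution $\Lambda$ on $D$-tuples of distinct elements of $[m]$;
- a rational number $\rho\in(0,1]$.

The template is *noiseless* if $\rho=1$.

A *planted sample* for $T$ is generated as follows. Draw $J\sim\Lambda$ once. Then draw $M^{c-1}$ independent examples $(y,Q(y_J)\xi)$, where $y\in\{\pm1\}^m$ is uniform and $\xi$ is a $\rho$-coin. A *null sample* has the same number of uniform points, with independent uniform labels.

**Definition 3.2.** Given $T$, we define random arrays $F_i:[M]^i\times[m]^{c-i}\to\{\pm1\}$ for $0\le i\le c$. The array $F_0$ is uniformly random.

For $i\ge1$, draw $\Gamma_i(v)\sim\Lambda$ independently for each $v\in[M]$. For $w\in[M]^{i-1}$ and $w'\in[m]^{c-i}$, call $y=F_{i-1}(w,\cdot,w')\in\{\pm1\}^m$ a *row* of $F_{i-1}$, and put

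$$F_i(w,v,w')=Q\big(y_{\Gamma_i(v)}\big)\cdot\xi_i(w,v,w'). \tag{1}$$

The $\xi_i(w,v,w')$ are independent $\rho$-coins. We call $F_i(\cdot,v,\cdot)$ *column $v$* of $F_i$. The distribution of the final table $F_c:[M]^c\to\{\pm1\}$ is denoted $\mathcal F_T$.

For $x\in[M]^c$ and $e\in[D]^c$, define the *leaf*

$$\lambda_e(x)=F_0\big(\Gamma_1(x_1)_{e_1},\dots,\Gamma_c(x_c)_{e_c}\big),$$

and let $\lambda(x)$ be the vector of all $D^c$ leaves. Unfolding (1) shows that, for a noiseless template, $F_c(x)$ is a fixed function of $\lambda(x)$. That function is the complete $D$-ary tree of depth $c$ with $Q$ at each internal node.

### 3.3 Circuits for the expanded table

We use two encodings of $x\in[M]^c$ by $N$ variables.

- In the *binary encoding*, each $x_i$ occupies a block of $\log M$ variables.
- In the *unary encoding*, each $x_i$ occupies a block of $M$ variables, of which exactly the $x_i$-th is true. An assignment is *valid* if every block has exactly one true variable.

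In both cases the remaining variables are unused.

**Lemma 3.3.** *Fix any outcome of $F_0$ and of the tuples $\Gamma_i(v)$.*

1. *For each $\sigma\in\{\pm1\}^{[D]^c}$, the predicate $[\lambda(x)=\sigma]$ is in $\mathsf{AC}^0_3[N]$ under the binary encoding.*
2. *If $T$ is noiseless, then $F_c\in\mathsf{AC}^0_4[N]$ under the binary encoding, with top fan-in at most $2^{D^c}$.*
3. *If $T$ is noiseless, then the function that equals $F_c$ on valid unary encodings and is false elsewhere is in $\mathsf{AC}^0_3[N]$.*

**Proof.** For $e\in[D]^c$ and $j\in[m]^c$, let

$$O_{e,j}(x)=\bigvee_{i\in[c]}\ \ \bigvee_{v\in[M]:\ \Gamma_i(v)_{e_i}\ne j_i}[x_i=v].$$

This is a single OR gate over the predicates $[x_i=v]$. It is false exactly when $j$ is the address in $F_0$ read by the leaf $\lambda_e(x)$. Hence

$$[\lambda(x)=\sigma]=\bigwedge_{e\in[D]^c}\ \ \bigwedge_{j:\ F_0(j)\ne\sigma_e}O_{e,j}(x). \tag{2}$$

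The gates $O_{e,j}$ do not depend on $\sigma$. Their number is $D^cm^c\le(\log n)(n\log n)^c\le M$.

Under the binary encoding, each of the $cM$ predicates $[x_i=v]$ is an AND of literals. This gives the depth in part 1. For part 2, take the OR of (2) over the at most $2^{D^c}\le n$ values of $\sigma$ that make $F_c$ true. Both circuits have at most $1+n+M+cM\le N$ gates.

Under the unary encoding, $[x_i=v]$ is a variable, so (2) is a CNF. Validity is expressed by at most $c(1+M^2)$ clauses, which we add to every such CNF. The OR of the resulting CNFs has depth 3 and at most $1+n+M+c(1+M^2)\le N$ gates. ∎

## 4 Juntas vs. quantum learning

### 4.1 From learners to tests

The following definition isolates what we need from a circuit learner.

**Definition 4.1.** A *compressor* for $T$ is a quantum algorithm that receives a whole table $F:[M]^c\to\{\pm1\}$, runs in time $\mathrm{poly}(M^c)$, and outputs a string $h$ of length at most $N^a$. Each such string specifies a randomized prediction $h(x)\in\{\pm1\}$, computable from $h$ and $x$ alone in quantum time $\mathrm{poly}(M^c)$. We require

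$$\Pr_{F\sim\mathcal F_T}\big[\langle F,h\rangle\ge N^{-a}\big]\ge 1/M,$$

where the probability includes the compressor's own randomness.

A *test* for $T$ is a quantum algorithm that runs in time $\mathrm{poly}(M^c)$ and accepts a planted sample with probability at least $M^{-3}$ higher than a null sample.

**Theorem 4.2.** *A compressor for $T$ yields a test for $T$. The transformation is uniform in $T$.*

**Proof.** We first distinguish $\mathcal F_T$ from a uniform table. Put $\beta=N^{-a}=M^{-3a}$. On input $F$, the algorithm $\mathcal E$ runs the compressor. It estimates $\langle F,h\rangle$ to within $\beta/4$, with failure probability at most $2^{-M}$, and accepts if the estimate is at least $\beta/2$. It accepts $F\sim\mathcal F_T$ with probability at least $1/M-2^{-M}$.

Now let $F$ be uniform. For each fixed $h$, Hoeffding's inequality gives

$$\Pr_F\big[\langle F,h\rangle\ge\beta/4\big]\le\exp(-\beta^2M^c/32)=\exp(-M^{4a}/32).$$

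There are fewer than $2^{M^{3a}+1}$ strings $h$. So, except with probability $2^{-M}$, none of them has correlation at least $\beta/4$ with $F$. The acceptance probabilities of $\mathcal E$ in the two cases therefore differ by at least $1/M-3\cdot2^{-M}\ge1/(2M)$.

Next we define hybrids. For $i\in[c]$ and $0\le v\le M$, let $H_{i,v}$ be the distribution of the table $F_c$ generated as follows.

1. Choose $F_{i-1}$ uniformly.
2. Choose columns $1,\dots,v$ of $F_i$ uniformly and independently.
3. Generate the other columns of $F_i$, and then $F_{i+1},\dots,F_c$, by rule (1).

Then $H_{1,0}=\mathcal F_T$, $H_{i,M}=H_{i+1,0}$ for $i<c$, and $H_{c,M}$ is uniform.

The test picks $(i,v)\in[c]\times[M]$ uniformly. The array $F_{i-1}$ has $M^{i-1}m^{c-i}\le M^{c-1}$ rows. The test uses that many points of its sample as these rows, and their labels as column $v$ of $F_i$. It fills the columns before $v$ uniformly. It generates the columns after $v$, and all later arrays, by rule (1), which is possible because it knows the rows. Finally it runs $\mathcal E$ on $F_c$.

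On a planted sample, the hidden tuple $J$ plays the role of $\Gamma_i(v)$, so the table has distribution $H_{i,v-1}$. On a null sample, it has distribution $H_{i,v}$. The sum over $(i,v)$ telescopes. The advantage is thus at least $1/(2cM^2)\ge M^{-3}$. ∎

### 4.2 From tests to relevant variables

To *refresh* a coordinate of an example is to replace it by a new uniform bit and keep the label. Let $\mathcal B$ be an algorithm that reads uniform examples of $f:\{\pm1\}^n\to\{\pm1\}$ and outputs a bit. Let $p_i$ be its acceptance probability when coordinates $1,\dots,i$ of every example are refreshed. We call $|p_0-p_n|$ the *gap* of $\mathcal B$ on $f$.

**Lemma 4.3.** *Given $\mathcal B$, a number $\gamma>0$ and examples of $f$, one can run $\mathcal B$ at most $\mathrm{poly}(n/\gamma)$ times so that the following holds except with probability $2^{-n}$. Any variable returned is relevant to $f$. If the gap is at least $\gamma$, then some variable is returned.*

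**Proof.** Estimate each $p_i$ to within $\gamma/(8n)$. Return an index $i$ for which the estimates of $p_{i-1}$ and $p_i$ differ by at least $\gamma/(2n)$, if there is one.

If variable $i$ is irrelevant, it is uniform and independent of the label and of the other coordinates. Then $p_{i-1}=p_i$, and $i$ is not returned. If the gap is at least $\gamma$, some $i$ has $|p_{i-1}-p_i|\ge\gamma/n$, and that index qualifies. ∎

The first guarantee holds for every $\mathcal B$. We may therefore try many algorithms $\mathcal B$, as long as one of them has a large gap.

**Theorem 4.4.** *Suppose a single algorithm, given any noiseless template $T$, acts as a test for $T$. Then for $k\le(\log\log n)/(4c)$, all $k$-juntas on $n$ bits can be learned from classical uniform examples in quantum time $n^{O(a^2)}$.*

**Proof.** We first find one relevant variable of a non-constant junta $f(y)=P(y_I)$, where $I=(I_1,\dots,I_\kappa)$ and $\kappa\le k$. There are at most $k2^{2^k}\le n$ possibilities for $(\kappa,P)$. We try them all, so we may assume that $P$ is known.

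**The template.** Let $\mu=\widehat P(\emptyset)$ and $u=\kappa2^\kappa$, and choose $S\ne\emptyset$ as in Fact 2.1. Then

$$|\mu|^u\le e^{-2\kappa}\le|\widehat P(S)|. \tag{3}$$

Let $m=(u+1)n$, and divide $[m]$ into blocks $0,1,\dots,u$ of length $n$. The distribution $\Lambda$ picks, independently in each block $l$, a uniform tuple $J^l$ of $\kappa$ distinct positions. The predicate is

$$Q(v^0,v^1,\dots,v^u)=\chi_S(v^0)\prod_{l=1}^uP(v^l).$$

Its arity is $D=\kappa(u+1)\le2^{3\kappa}$. Hence $D^c\le2^{3kc}\le\log n$ and $m\le n\log n$, so this is a noiseless template. Let $\mathcal T$ be its test.

Besides planted and null samples, consider *parity samples*. In these, $J^0$ is drawn once, each point $y\in\{\pm1\}^m$ is uniform, and its label is $\chi_S(y_{J^0})$ times an independent $\mu^u$-coin. By the triangle inequality, at least one of the following holds.

- **Case 1.** The acceptance probabilities of $\mathcal T$ on planted and parity samples differ by at least $M^{-3}/2$.
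- **Case 2.** Its acceptance probabilities on parity and null samples differ by at least $M^{-3}/2$.

In each case we give an algorithm with gap at least $M^{-3}/2$ on $f$.

**Case 1.** The algorithm $\mathcal B_1$ draws $J^0$ and independent uniform permutations $\pi_1,\dots,\pi_u$ of $[n]$. It builds each example for $\mathcal T$ from $u$ new input examples $(y^l,\ell_l)$:

- block $0$ is a uniform string $y^0$;
- block $l\ge1$ is $y^l$ with its coordinates permuted by $\pi_l$;
- the label is $\chi_S(y^0_{J^0})\prod_{l=1}^u\ell_l$.

It then runs $\mathcal T$.

Suppose the inputs are genuine examples of $f$. The tuples $\pi_l(I)$ are independent and uniform, so $\mathcal T$ receives a planted sample.

Suppose instead that all coordinates have been refreshed. The labels $\ell_l$ are then independent $\mu$-coins, and they are independent of the points. Their product is a $\mu^u$-coin, so $\mathcal T$ receives a parity sample. Thus $\mathcal B_1$ has the required gap.

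**Case 2.** We use the projection of [FGKP09]. The algorithm $\mathcal B_{A,b}$ has fixed parameters $A_1,\dots,A_n,b\in\mathbb F_2^\kappa$. It first draws a uniform permutation $\pi$ of $[n]$. For each input example $(y,\ell)$, it draws a uniform $r\in\mathbb F_2^\kappa$ and a $(\mu^u/\widehat P(S))$-coin $\zeta$. Such a coin exists by (3). It sets

$$z_i=y_i(-1)^{A_i\cdot r}\quad(i\in[n]),\qquad \ell'=\ell\,(-1)^{b\cdot r}\,\zeta.$$

Block $0$ is $z$ permuted by $\pi$, the other blocks are uniform, and the label is $\ell'$. The algorithm runs $\mathcal T$ on these examples.

Call $(A,b)$ *good* if $A_{I_1},\dots,A_{I_\kappa}$ are linearly independent and $b=\sum_{t\in S}A_{I_t}$. Fix a good pair.

On genuine examples, $z$ is uniform and independent of $r$. Expanding $P$ in the Fourier basis gives

$$\mathbb E[\ell'\mid z]=\frac{\mu^u}{\widehat P(S)}\sum_{S'\subseteq[\kappa]}\widehat P(S')\,\chi_{S'}(z_I)\ \mathbb E_r\Big[(-1)^{(b+\sum_{t\in S'}A_{I_t})\cdot r}\Big]=\mu^u\chi_S(z_I).$$

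The last step uses linear independence, which leaves only the term $S'=S$. The distribution of a sign is determined by its mean, and $\pi(I)$ is a uniform tuple. So $\mathcal T$ receives a parity sample.

If all coordinates have been refreshed, then $z$ is uniform and independent of $(\ell,r,\zeta)$. Since $S\ne\emptyset$, we have $b\ne0$, so $\ell'$ is uniform. Hence $\mathcal T$ receives a null sample, and $\mathcal B_{A,b}$ has the required gap.

For uniform $A$, linear independence holds with probability $\prod_{t=1}^\kappa(1-2^{-t})>1/4$. We draw $n$ independent choices of $A$ and try every $b$ with each. One of these pairs is good, except with probability $(3/4)^n$.

**Finding a variable.** Apply Lemma 4.3 with $\gamma=M^{-3}/2$ to $\mathcal B_1$ and to all the algorithms $\mathcal B_{A,b}$, for every guess of $(\kappa,P)$. These are $\mathrm{poly}(n)$ algorithms in total. Except with probability $2^{-\Omega(n)}$, only relevant variables are returned, and at least one is returned if $f$ is not constant.

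**Learning $f$.** Maintain a set $V$ of relevant variables, initially empty. For each assignment to $V$, run the procedure above on the corresponding restriction of $f$, viewed as a junta on $n$ variables. Its examples are obtained by discarding those that disagree with the assignment and then refreshing the coordinates in $V$. This costs a factor $O(2^k)$, except with exponentially small probability.

If $V$ misses a relevant variable, then some restriction is not constant, and we find a new variable. After at most $k$ rounds, $V$ contains all the relevant variables. A further $n2^k$ examples reveal the truth table, except with probability $2^ke^{-n}$. The total time is $\mathrm{poly}(M^c)=n^{O(a^2)}$. ∎

## 5 Hardness of learning shallow circuits

In each proof below, the compressor simulates a circuit learner. It answers quantum membership queries by reversible table lookup, at cost $\mathrm{poly}(M^c)$ per query. On arbitrary tables the learner is stopped after $N^a$ steps, and a malformed output is replaced by a constant hypothesis.

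### 5.1 Hardness of learning $\mathsf{AC}^0_4$

**Theorem 5.1 (Result 1).** *Suppose $\mathsf{AC}^0_4[N]$ has a weak learner of exponent $a$ under the uniform distribution, with quantum membership queries. Then for $k\le(\log\log n)/(40a)$, all $k$-juntas can be learned from classical uniform examples in quantum time $n^{O(a^2)}$. In particular, under Assumption 1 no such learner exists for any constant $a$.*

**Proof.** Let $T$ be a noiseless template. Given a table $F$, run the learner on $F$ under the binary encoding. Define $h(x)$ by running the hypothesis on the encoding of $x$, with the unused variables chosen uniformly.

If $F\sim\mathcal F_T$, the target lies in $\mathsf{AC}^0_4[N]$ by Lemma 3.3(2). Hence $\langle F,h\rangle\ge N^{-a}$ with probability at least $2/3$, and we have a compressor for $T$. Theorems 4.2 and 4.4 complete the proof. ∎

The reduction uses quantum computation only to run the learner and its hypotheses. A classical learner with classical hypotheses therefore gives a classical algorithm for juntas.

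The constants hidden in Sections 3 and 4 do not depend on $a$, so we may let $a$ grow.

**Corollary 5.2.** *Let $k=\lfloor(\log\log n)^3\rfloor$. Assume that no quantum algorithm running in time $n^{o(k)}$ finds a relevant variable of $P(y_I)$ from classical uniform examples, when it is given the truth table of a balanced $k$-bit predicate $P$. Then $\mathsf{AC}^0_4[N]$ has no weak learner of exponent $o(\log\log N/\log\log\log N)$.*

**Proof.** Suppose there is such a learner. Take $a=\lfloor\log\log n/(30\log\log\log n)\rfloor$, so that $k^c\le\log n$. Since $\log\log N=(1+o(1))\log\log n$, the learner has exponent at most $a$ for large $n$.

Use the noiseless template with $m=n$, $Q=P$, and $\Lambda$ uniform on $k$-tuples of distinct indices. As in Theorem 5.1, it has a test. Run this test on the input examples after applying one random permutation to their coordinates. Genuine examples give a planted sample. Fully refreshed examples give a null sample, because $P$ is balanced. Lemma 4.3 then finds a relevant variable in time $n^{O(a^2)}=n^{o(k)}$. ∎

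### 5.2 Hardness of learning $\mathsf{AC}^0_3$ under a product distribution

Let $\mathcal D_N$ make each of the $N$ variables true independently with probability $N^{-1/3}$.

**Theorem 5.3 (Result 2).** *Suppose $\mathsf{AC}^0_3[N]$ can be learned under $\mathcal D_N$ in time $O_\varepsilon(\mathrm{poly}(N))$ with quantum membership queries. Then for some $\delta>0$, all $(\delta\log\log n)$-juntas can be learned from classical uniform examples in quantum polynomial time.*

**Proof.** Choose $a$ so that the learner runs in time $O_\varepsilon(N^{a-1})$, and set $\varepsilon=e^{-c}/4$. For large $n$, its running time is at most $N^a$.

Given a table $F$, run the learner on the function that equals $F$ on valid unary encodings and is false elsewhere. Define $h(x)$ by running the hypothesis on the unary encoding of $x$, with the unused variables drawn as in $\mathcal D_N$. If $F\sim\mathcal F_T$ for a noiseless template $T$, the target lies in $\mathsf{AC}^0_3[N]$ by Lemma 3.3(3).

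Since $N^{-1/3}=1/M$, an input drawn from $\mathcal D_N$ is valid with probability $(1-1/M)^{c(M-1)}\ge e^{-c}$. Conditioned on validity, it encodes a uniform $x\in[M]^c$, independently of the unused variables. A hypothesis of error at most $\varepsilon$ therefore has conditional error at most $1/4$, which gives $\langle F,h\rangle\ge1/2$.

We thus have a compressor for every noiseless template. Theorems 4.2 and 4.4 give the claim with $\delta=1/(40a)$. ∎

### 5.3 Hardness of agnostically learning $\mathsf{AC}^0_3$

**Theorem 5.4 (Result 3).** *Suppose $\mathsf{AC}^0_3[N]$ has an agnostic learner under the uniform distribution, with quantum membership queries.*

1. *If it runs in time $O_\varepsilon(\mathrm{poly}(N))$, then Assumption 2 is false.*
2. *If it runs in time $\mathrm{poly}(N,1/\varepsilon)$, then there is a constant $c$ such that the $(k,\rho)$-noisy parity problem can be solved in quantum time $\mathrm{poly}(n)$ whenever $k^c\log(2/\rho)\le\log n$.*

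**Proof.** For part 1, choose $a$ so that the running time is $O_\varepsilon(N^{a-1})$. For part 2, choose $a$ so that it is at most $N^a$ whenever $\varepsilon\ge1/N$. In either case, let $k$ and $\rho$ satisfy $k^c\log(2/\rho)\le\log n$. This holds for constant $k$ and $\rho$ once $n$ is large. Set

$$\varepsilon=\tfrac14(\rho/2)^{k^c}\ge\frac1{4n}.$$

For large $n$, the learner with this $\varepsilon$ runs in time at most $N^a$.

**A compressor.** Let $2\le\kappa\le k$, and let $\rho'\in[\rho,1]$ be a multiple of $M^{-2c}$. Consider the template $T$ with $m=n$, $D=\kappa$, $Q$ the parity of all its inputs, $\Lambda$ uniform, and coin mean $\rho'$. Draw $F\sim\mathcal F_T$ and let $G(x)=\prod_e\lambda_e(x)$.

Unfolding (1) shows that $F(x)G(x)$ is a product of $1+\kappa+\dots+\kappa^{c-1}\le\kappa^c$ coins. These coins are distinct, because each tuple $\Gamma_i(v)$ has distinct entries. Therefore

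$$\mathbb E\langle F,G\rangle\ge\theta,\qquad\text{where }\theta=(\rho')^{\kappa^c}\ge 1/n.$$

Correlations are at most $1$, so $\langle F,G\rangle\ge\theta/2$ with probability at least $\theta/2$.

Let $C_\sigma(x)$ be $+1$ if $\lambda(x)=\sigma$ and $-1$ otherwise. Since $\sum_\sigma\prod_e\sigma_e=0$, we have

$$G=\frac12\sum_\sigma\Big(\prod_e\sigma_e\Big)C_\sigma.$$

The sum has $2^{\kappa^c}$ terms. So whenever $\langle F,G\rangle\ge\theta/2$, one of the functions $\pm C_\sigma$ has correlation at least $\theta/2^{\kappa^c}\ge4\varepsilon$ with $F$. That function lies in $\mathsf{AC}^0_3[N]$ by Lemma 3.3(1).

Run the agnostic learner on $F$ under the binary encoding. An excess error of $\varepsilon$ costs $2\varepsilon$ in correlation. Hence $\langle F,h\rangle\ge2\varepsilon\ge N^{-a}$ with probability at least $\theta/3\ge1/M$. This is a compressor, and Theorem 4.2 gives a test $\mathcal T_{\kappa,\rho'}$.

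**Recovering the parity.** Let the unknown parity be $\chi_S$, with coin mean $\rho^*$, and suppose first that $|S|\ge2$. Take $\kappa=|S|$, and let $\rho'$ be the least multiple of $M^{-2c}$ with $\rho'\ge\rho^*$.

Apply one random permutation to the coordinates of $M^{c-1}$ input examples. The result is within statistical distance $M^{-c-1}$ of a planted sample. Now suppose that a single coordinate $i$ is refreshed in every example before permuting. If $i\notin S$, the distribution does not change. If $i\in S$, we obtain a null sample, and the acceptance probability of $\mathcal T_{\kappa,\rho'}$ drops by at least $M^{-3}/2$. Estimating these $n+1$ acceptance probabilities therefore identifies $S$.

We do not know $\kappa$ or $\rho'$, so we try all $\mathrm{poly}(M^c)$ choices. We also add all sets of size at most one to the list of candidates. The parity $\chi_S$ has correlation $\rho^*\ge1/n$ with the labels, and every other parity has correlation $0$. Polynomially many further examples thus select $S$ from the list. The total time is $n^{O(a^2)}$, and $a$ does not depend on $k$ or $\rho$. ∎
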